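# A Short Minimax Analysis of Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanneke and Yang (2015) bounded the minimax label complexity of active learning under Tsybakov noise, from above and below, in terms of the VC dimension and the star number. This work gives a short proof of both directions of that theorem, over its whole parameter range. The new ingredient is to give each point an independent random query budget, so that its Bayes label is recovered with probability at least its margin, up to a small cutoff. Since the margin is also the weight of the point in the excess error rate, the noisy problem becomes a single i.i.d. realizable problem. The $\varepsilon$-net theorem then bounds the error, and a leave-one-out count bounds the number of queries. The companion theorems for bounded noise and benign noise follow in a few lines each.

**Keywords:** Active Learning, Minimax Analysis, Label Complexity, Tsybakov Noise, Star Number

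## 1. Introduction

An active learner has free access to unlabeled data and pays only for the labels it requests. The number of requests needed to reach excess error rate $\varepsilon$ is its *label complexity*. The main theorem of Hanneke and Yang (2015) describes the minimax label complexity under the noise condition of Tsybakov (2004). It implies that active learning improves on passive learning for every VC class. It also implies that, when the noise is high, all classes of the same VC dimension are about equally hard.

The original proof is long, mainly because it tracks the error and the queries separately at each level of noise. This article shows that one random choice in the algorithm makes that bookkeeping unnecessary.

### 1.1 The Prior Literature

In the realizable case, the CAL algorithm of Cohn, Atlas, and Ladner (1994) requests a label only when the surviving classifiers disagree on it. Kääriäinen (2006) observed that noise can be removed by querying a point repeatedly until a sequential test reveals its Bayes label. Hanneke and Yang (2015) combined these ideas with two of their own. They simulate repeated queries by sampling within the cells of a partition built from unlabeled data, and they abandon a test once it exceeds a budget. We keep all four ingredients, and change the choice of budgets and the analysis.

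The analysis of CAL by sample compression is due to Wiener, Hanneke, and El-Yaniv (2015). Hanneke (2016) showed that, in the realizable case, the region of disagreement after $i$ samples has expected mass $O(\mathfrak s/i)$, where $\mathfrak s$ is the star number (see also Hanneke, 2024). Our Lemma 10 is a form of this known fact, proved by a leave-one-out argument in the manner of Haussler, Littlestone, and Warmuth (1994).

More recently, Hanneke (2025) found the optimal first-order label complexity under agnostic noise, a model that contains benign noise. His algorithm adaptively isolates regions of high variance, and Hanneke, Wang, and Xu (2026) use a related method for passive learning under Tsybakov noise. Those works pursue sharper or more general guarantees, and we need none of their machinery.

Turning a weighted error into an unweighted one by rejection sampling is a familiar device when the weights are known (Zadrozny, Langford, and Abe, 2003). Our random budget has the same effect for weights that the learner never sees. We are not aware of an earlier use of it for this problem.

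The lower bounds rest on known ideas. The hard distributions come from Dasgupta (2005), Kääriäinen (2006), Beygelzimer, Dasgupta, and Langford (2009), and Raginsky and Rakhlin (2011). We analyze them together, by the change-of-measure argument that is standard for bandits (Lattimore and Szepesvári, 2020).

### 1.2 Our Contributions

- We replace the tiered budgets of the original algorithm by i.i.d. random budgets, which reduces the analysis to the realizable case.
- We derive the upper bounds for Tsybakov, benign, and bounded noise from one inequality between two measures.
- We prove all of the corresponding lower bounds from one two-point comparison.

The only outside results used are the $\varepsilon$-net theorem, Hoeffding's inequality, and two textbook facts about Kullback–Leibler divergence.

### 1.3 Outline

Sections 2–4 fix the setting. Section 5 states the results and explains the strategy, and Section 6 compares the proof with the original. Appendix A collects three preliminary lemmas, and Appendix B contains the complete proofs.

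## 2. Definitions

Let $\mathcal X$ be a measurable space with measurable singletons. A *classifier* is a measurable map $\mathcal X\to\{-1,+1\}$. Fix a class $\mathbb C$ of at least three classifiers, with VC dimension $d$. We take $d<\infty$, since otherwise the upper bounds are vacuous and Appendix B.2 gives an infinite lower bound. For $V\subseteq\mathbb C$, let $\mathrm{DIS}(V)$ be the set of points on which some two members of $V$ differ.

A distribution $\mathcal P_{XY}$ on $\mathcal X\times\{-1,+1\}$ has a marginal $\mathcal P$, a regression function $\eta(x)=\mathbb P(Y=+1\mid X=x)$, and a Bayes classifier $f^\star=\mathrm{sign}(2\eta-1)$. Write $\mathrm{er}(h)=\mathbb P(h(X)\ne Y)$. Define the *margin* and the *excess error measure* by
$$\gamma(x)=|2\eta(x)-1|,\qquad \mu(A)=\int_A\gamma\,d\mathcal P .$$
Then $\mathbb E[Yf^\star(X)\mid X]=\gamma(X)$, and
$$\mathrm{er}(h)-\mathrm{er}(f^\star)=\mu(h\neq f^\star),\qquad 2\,\mathrm{er}(f^\star)=\int(1-\gamma)\,d\mathcal P. \tag{1}$$

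The data are an infinite i.i.d. sequence $(X_1,Y_1),(X_2,Y_2),\ldots$ from $\mathcal P_{XY}$. An *active learning algorithm*, which may be randomized, sees all of the $X_i$, requests labels $Y_i$ one at a time, and returns a classifier $\hat h$.

**Definition 1.** For a set $\mathbb D$ of distributions, the *minimax label complexity* $\Lambda_{\mathbb D}(\varepsilon,\delta)$ is the least $n$ for which some algorithm making at most $n$ requests achieves $\mathrm{er}(\hat h)-\inf_{h\in\mathbb C}\mathrm{er}(h)\le\varepsilon$ with probability at least $1-\delta$, under every member of $\mathbb D$.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants only. We write $\mathrm{Log}(x)=\max\{\ln x,1\}$ and
$$\lambda=\mathrm{Log}\Big(\frac{d}{\varepsilon\delta}\Big).$$
As in Hanneke and Yang (2015), the events arising in the proofs are assumed measurable, and "$f^\star\in\mathbb C$" refers to some version of $f^\star$.

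## 3. Noise Models

Each model consists of the distributions that have $f^\star\in\mathbb C$ and satisfy the stated condition.

- (Bounded Noise) $\mathrm{BN}(\beta)$, for $\beta\in[0,1/2)$: $\gamma\ge1-2\beta$ almost surely.
- (Tsybakov Noise) $\mathrm{TN}(a,\alpha)$, for $a\ge1$ and $\alpha\in(0,1)$: $\mathcal P(|\eta-1/2|\le z)\le a'z^{\alpha/(1-\alpha)}$ for all $z>0$, where $a'=(1-\alpha)(2\alpha)^{\alpha/(1-\alpha)}a^{1/(1-\alpha)}$.
- (Benign Noise) $\mathrm{BE}(\nu)$, for $\nu\in[0,1/2]$: $\mathrm{er}(f^\star)\le\nu$.
- (Two-Level Noise) $\mathrm{TL}(p,b)$, for $p,b\in(0,1]$: $\gamma=b$ on a set of probability $p$, and $\gamma=1$ elsewhere.

The last model is only a tool for the lower bounds. In terms of the margin, Tsybakov's condition reads
$$\mathcal P(\gamma\le z)^{1-\alpha}\le c_\alpha\,a\,z^\alpha\quad\text{for all }z>0,\qquad\text{where } c_\alpha=\alpha^\alpha(1-\alpha)^{1-\alpha}\ge\tfrac12. \tag{2}$$

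## 4. The Star Number

**Definition 2** (Hanneke and Yang, 2015)**.** A finite set $S\subseteq\mathcal X$ is a *star set centered at* $h\in\mathbb C$ if, for each $x\in S$, some member of $\mathbb C$ differs from $h$ at $x$ and at no other point of $S$. The *star number* $\mathfrak s$ is the supremum of the sizes of star sets.

Subsets of star sets are star sets. So are shattered sets, and hence $\mathfrak s\ge d$.

We also have $\mathfrak s\ge2$. Among three distinct classifiers, there are two that agree at some point $x$ where the third differs. These two differ at some point $x'$. Then $\{x,x'\}$ is a star set, centered at whichever of the two agrees with the third at $x'$.

## 5. Main Results

The next three theorems are those of Hanneke and Yang (2015), and Theorem 4 is their primary result. Their upper bounds carry a polylogarithmic factor of degree at most four, written here as $\lambda^4$.

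**Theorem 3.** Let $\beta\in[0,1/2)$, $\varepsilon\in(0,(1-2\beta)/24)$, and $\delta\in(0,1/24]$. Then
$$\frac{\max\big\{\min\{\mathfrak s,\frac{1-2\beta}{\varepsilon}\}\,\beta\,\mathrm{Log}\frac1\delta,\ d\big\}}{(1-2\beta)^2}\ \lesssim\ \Lambda_{\mathrm{BN}(\beta)}(\varepsilon,\delta)\ \lesssim\ \frac{\min\big\{\mathfrak s,\frac{(1-2\beta)d}{\varepsilon}\big\}}{(1-2\beta)^2}\,\lambda^4 .$$

**Theorem 4.** Let $a\ge4$, $\alpha\in(0,1)$, $\varepsilon\in(0,1/(24a^{1/\alpha}))$, and $\delta\in(0,1/24]$. If $\alpha\le1/2$, then
$$a^2\varepsilon^{2\alpha-2}\Big(d+\mathrm{Log}\frac1\delta\Big)\ \lesssim\ \Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)\ \lesssim\ a^2\varepsilon^{2\alpha-2}\,d\,\lambda^4 .$$
If $\alpha>1/2$, then
$$\begin{aligned}
&a^2\varepsilon^{2\alpha-2}\max\Big\{\min\Big\{\mathfrak s,\frac1{a^{1/\alpha}\varepsilon}\Big\}^{2\alpha-1}\mathrm{Log}\frac1\delta,\ d\Big\}\\
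&\qquad\lesssim\ \Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)\ \lesssim\ a^2\varepsilon^{2\alpha-2}\min\Big\{\frac{\mathfrak s}{d},\frac1{a^{1/\alpha}\varepsilon}\Big\}^{2\alpha-1}d\,\lambda^4 .
\end{aligned}$$

**Theorem 5.** Let $\nu\in[0,1/2)$, $\varepsilon\in(0,(1-2\nu)/24)$, and $\delta\in(0,1/24]$. Then
$$\frac{\nu^2}{\varepsilon^2}\Big(d+\mathrm{Log}\frac1\delta\Big)+\min\Big\{\mathfrak s,\frac1\varepsilon\Big\}\ \lesssim\ \Lambda_{\mathrm{BE}(\nu)}(\varepsilon,\delta)\ \lesssim\ \Big(\frac{\nu^2}{\varepsilon^2}d+\min\Big\{\mathfrak s,\frac d\varepsilon\Big\}\Big)\lambda^4 .$$

We obtain all three by substitution into one general upper bound and one general lower bound. Throughout, put
$$r=\varepsilon\,\mathfrak s/d\in[\varepsilon,\infty],\qquad\text{with }1/\infty=0 .$$

**Theorem 6.** Let $\varepsilon,\delta\in(0,1)$ and $K\ge\varepsilon$. Suppose every distribution in $\mathbb D$ has $f^\star\in\mathbb C$ and satisfies
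$$\mathcal P(A)^2\le K\max\big\{\varepsilon,\ \mu(A),\ \mu(A)^2/r\big\}\quad\text{for all measurable }A\subseteq\mathcal X. \tag{3}$$
Then $\Lambda_{\mathbb D}(\varepsilon,\delta)\lesssim (Kd/\varepsilon)\,\lambda^4$.

**Theorem 7.** Let $p,b\in(0,1]$, $\varepsilon\in(0,pb/24]$, and $\delta\in(0,1/24]$. Then
$$\Lambda_{\mathrm{TL}(p,b)}(\varepsilon,\delta)\ \gtrsim\ \frac1{b^2}\Big(d+\min\Big\{\mathfrak s,\frac{pb}{\varepsilon}\Big\}\Big(1+(1-b)\,\mathrm{Log}\frac1\delta\Big)\Big).$$

**Scope.** As in the original, the upper bounds hold for all $\varepsilon,\delta\in(0,1)$ and $a\ge1$, and the algorithm is given the noise parameters. It reads the data in order, so it also works in the stream-based model. The original proofs record finer forms of the logarithmic factors than the original theorems state, and we do not pursue those refinements.

### 5.1 The Strategy behind Theorem 6

Suppose for a moment that labels at a point $x$ could be resampled, and ignore logarithms. Finding $f^\star(x)$ takes about $\gamma(x)^{-2}$ labels. Draw $U$ uniformly from $[0,1]$, and give up after $U^{-2}$ labels. This has two effects.

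- The test succeeds if $U\le\gamma(x)$, which has probability $\gamma(x)$. So one round exposes a classifier $h$ as wrong with probability $\mu(h\ne f^\star)$, which is its excess error rate. As in the realizable case, $d/\varepsilon$ rounds suffice.
- The expected cost of the test falls from $\gamma(x)^{-2}$ to about $\gamma(x)^{-1}$.

The rounds are i.i.d., so a leave-one-out count bounds the expected $\mu$-measure of the region of disagreement in round $i$ by $\mathfrak s/i$. Condition (3) converts this into a bound on the cost of the round.

The actual algorithm makes three adjustments. It keeps $U$ away from zero. It replaces resampling at $x$ by sampling from the cell of $x$. Finally, it repeats the procedure a few times to raise the confidence.

## 6. Comparison to the Original Proof

In the original algorithm, the budget of a test decreases with the index of the point, so the rounds are not exchangeable. The analysis therefore proves a generalization bound for each dyadic range of margins. It bounds the queries for each pair of ranges, using sample compression, a martingale inequality, and the equality of the star number with the extended teaching dimension. In the arXiv version, this takes fourteen lemmas beyond the preliminary ones. The core lower bounds there are quoted from earlier work.

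With i.i.d. budgets, one application of the $\varepsilon$-net theorem covers all margins, and the star number enters directly through its definition. We also run CAL on a finite subclass whose members are exactly constant on cells. This removes the need for lemmas about nearly constant classifiers, since the discretization error is absorbed in one union bound.

## 7. Conclusions

When $f^\star\in\mathbb C$, a sequential test with a random budget supplies noiseless examples drawn essentially from the excess error measure. The minimax upper bounds then follow from two elementary facts about realizable learning. The argument needs $f^\star\in\mathbb C$, so it does not address agnostic noise or the Bernstein class condition.

## Appendix A. Preliminary Lemmas

The first two lemmas are classical.

**Lemma 8** ($\varepsilon$-net theorem; Blumer, Ehrenfeucht, Haussler, and Warmuth, 1989)**.** There is a universal $c\ge1$ with the following property. Let $\mathcal T$ be a family of events of VC dimension at most $d$ in a probability space, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, an i.i.d. sample of size
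$$M(\varepsilon,\delta)=\Big\lceil\frac c\varepsilon\Big(d\,\mathrm{Log}\frac1\varepsilon+\mathrm{Log}\frac1\delta\Big)\Big\rceil$$
meets every member of $\mathcal T$ whose probability exceeds $\varepsilon$.

**Lemma 9** (Bretagnolle–Huber inequality; see Lattimore and Szepesvári, 2020, Theorem 14.2)**.** For probability measures $P,Q$ and any event $E$, we have $P(E)+Q(E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

The third lemma is how the star number enters the upper bound.

**Lemma 10.** Let $g\in\mathcal H\subseteq\mathbb C$, and let $(Z_1,\xi_1),(Z_2,\xi_2),\ldots$ be i.i.d. in $\mathcal X\times\{0,1\}$. Put
$$V_i=\{h\in\mathcal H: h(Z_j)=g(Z_j)\text{ for all }j\le i\text{ with }\xi_j=1\}.$$
Then $\mathbb P\big(\xi_i=1,\ Z_i\in\mathrm{DIS}(V_{i-1})\big)\le\mathfrak s/i$.

**Proof.** Let $I=\{j\le i:\xi_j=1\}$. Call $j$ *pivotal* if $j\in I$ and some $h\in\mathcal H$ differs from $g$ at $Z_j$ but agrees with $g$ at $Z_l$ for all $l\in I\setminus\{j\}$. The points with pivotal indices are distinct and form a star set centered at $g$, so there are at most $\mathfrak s$ of them. By symmetry, $i$ is pivotal with probability at most $\mathfrak s/i$. Since $g\in V_{i-1}$, this is the event in the statement. ∎

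## Appendix B. Proofs for Results in Section 5

### B.1 The General Upper Bound

Condition (3) always holds with $K=1/\varepsilon$, so we may assume $\varepsilon\le K\le1/\varepsilon$. Set
$$u=\tfrac14\sqrt{\varepsilon/K},\qquad m=M(\varepsilon/4,1/4),\qquad k=\lceil\log_2(3/\delta)\rceil,$$
$$L=4\ln\frac{120\,km}{u^2\delta},\qquad \tau=e^{-L/2},\qquad q(v)=\lceil4L/v^2\rceil .$$
Then $\varepsilon/4\le u\le1/4$, $\ \tau\le1/m\le\varepsilon/4$, and $q(v)\le5L/v^2$ for $0<v\le2$. Also $m\lesssim d\lambda/\varepsilon$ and $k,L\lesssim\lambda$. Let $n_0=\lceil c'Kd\lambda^3/\varepsilon\rceil$, where the universal constant $c'$ is fixed in Step 3 below.

Let $\mathcal H\subseteq\mathbb C$ contain one classifier for each labeling that $\mathbb C$ induces on the first $M(\tau,\delta/3)$ unlabeled points. The *cell* $J(x)$ is the set of $x'$ such that $h(x')=h(x)$ for all $h\in\mathcal H$. The cells form a finite partition of $\mathcal X$.

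From the remaining data, cut $km$ consecutive *blocks*. A block begins with a point $Z$, and ends as soon as $q(u)$ further points have fallen in $J(Z)$, which happens almost surely. Call these points $Z'_1,\ldots,Z'_{q(u)}$, call their labels $Y'_1,\ldots,Y'_{q(u)}$, and put $S_t=Y'_1+\cdots+Y'_t$. Give each block an independent variable $U$, uniform on $[u,1+u]$. Group the blocks into $k$ *epochs* of $m$ blocks each. None of this requires a label request.

> **Algorithm 1**
>
> Start with $V=\mathcal H$, and go through the blocks in order. For each block with $Z\in\mathrm{DIS}(V)$:
>
> 1. Request $Y'_1,Y'_2,\ldots$, stopping at the first $t$ with $|S_t|>\sqrt{tL}$ or $t=q(U)$.
> 2. If $|S_t|>\sqrt{tL}$, replace $V$ by $\{h\in V:h(Z)=\mathrm{sign}(S_t)\}$.
>
> If an epoch is about to exceed $n_0$ requests, abandon it and move to the next epoch.
>
> At the end, return any $\hat h\in V$.

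**Proof of Theorem 6.** The algorithm makes at most $kn_0\lesssim Kd\lambda^4/\varepsilon$ requests, so it remains to bound its failure probability.

Let $g\in\mathcal H$ agree with $f^\star$ on the initial points. Lemma 8, applied to the sets $\{h\ne f^\star\}$ for $h\in\mathbb C$, gives $\mathcal P(g\ne f^\star)\le\tau$ with probability at least $1-\delta/3$. Condition on initial points for which this holds. The blocks are then i.i.d.

Let $\bar\gamma(x)=\mu(J(x))/\mathcal P(J(x))$ be the average margin in the cell of $x$, with $0/0=0$. Thus $\mu(A)=\int_A\bar\gamma\,d\mathcal P$ whenever $A$ is a union of cells.

*Step 1: Reduction to a noiseless process.* Let $G$ be the event that, in every block and for every $1\le t\le q(u)$,
$$g(Z)S_t>t\,\bar\gamma(Z)-\sqrt{tL}.$$
Given $Z$, the signs $Y'_jf^\star(Z'_j)$ are i.i.d. with mean $\bar\gamma(Z)$. By Hoeffding's inequality, the sum of the first $t$ of them exceeds the right side except with probability at most $e^{-L/2}=\tau$. Averaged over $Z$, each $Z'_j$ has law $\mathcal P$, so $f^\star(Z'_j)=g(Z'_j)=g(Z)$ except with probability at most $\tau$. A union bound and $L\le4e^{L/4}$ give
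$$\mathbb P(G^c)\le2km\,q(u)\,\tau\le40\,km\,u^{-2}e^{-L/4}=\delta/3 .$$

Call a block *clear* if $U\le\bar\gamma(Z)$, and put $W=\max\{U,\bar\gamma(Z)\}$. On $G$ we always have $g(Z)S_t>-\sqrt{tL}$, so $g$ is never removed from $V$. In a clear block we also have $g(Z)S_t>\sqrt{tL}$ at $t=q(\bar\gamma(Z))\le q(U)$, so the test finds $g(Z)$ by that time. In particular, every block costs at most $q(W)$ labels.

Now fix an epoch, and index its blocks by $i=1,\ldots,m$. Define
$$V_i=\{h\in\mathcal H:h(Z_j)=g(Z_j)\text{ for all clear }j\le i\},\qquad D_i=\mathrm{DIS}(V_{i-1}),$$
$$N=\sum_{i=1}^m\mathbb 1[Z_i\in D_i]\,q(W_i).$$
These depend only on the i.i.d. pairs $(Z_i,U_i)$ of this epoch.

On $G$, the algorithm has $V\subseteq V_i$ once it completes block $i$. Indeed, in a clear block either the test finds $g(Z_i)$, or $Z_i\notin\mathrm{DIS}(V)$ and all of $V$ already agrees with $g$ there. So the epoch makes at most $N$ requests. Consequently,
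$$\text{if }G\text{ holds and }N\le n_0,\text{ then the epoch is completed and }\hat h\in V_m. \tag{4}$$

*Step 2: The error rate.* For a union of cells $A$, let
$$\pi(A)=\mathbb P\big(Z\in A,\ U\le\bar\gamma(Z)\big)\ \ge\ \int_A(\bar\gamma-u)\,d\mathcal P=\mu(A)-u\,\mathcal P(A).$$
If $\mu(A)\ge\varepsilon/2$, then the maximum in (3) is at most $4\mu(A)^2/\varepsilon$, because $r\ge\varepsilon$. In that case $u\,\mathcal P(A)\le\mu(A)/2$. Hence in every case
$$\mu(A)\le\max\{\varepsilon/2,\ 2\pi(A)\}. \tag{5}$$

The sets $\{(x,v):h(x)\ne g(x),\ v\le\bar\gamma(x)\}$, for $h\in\mathcal H$, form a family of VC dimension at most $d$. The set for $h$ has probability $\pi(h\ne g)$, and the sample $(Z_i,U_i)_{i\le m}$ misses it exactly when $h\in V_m$. By Lemma 8, with probability at least $3/4$, every $h\in V_m$ has $\pi(h\ne g)\le\varepsilon/4$. Then (1) and (5) give
$$\mathrm{er}(h)-\mathrm{er}(f^\star)\le\mu(h\ne g)+\tau\le\varepsilon\quad\text{for all }h\in V_m. \tag{6}$$

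*Step 3: The number of labels.* Fix a union of cells $D$ and a number $z\ge u$. The set $B=D\cap\{\bar\gamma\le z\}$ has $\mu(B)\le z\,\mathcal P(B)$. Apply (3) to $B$. If the maximum equals $\varepsilon$, then $\mathcal P(B)\le\sqrt{K\varepsilon}=4Ku\le4Kz$. Otherwise $\mathcal P(B)^2\le Kz\,\mathcal P(B)\max\{1,\mu(D)/r\}$. In both cases $\mathcal P(B)\le Kz(4+\mu(D)/r)$, and so
$$\mathbb P(Z\in D,\ W\le z)=\mathbb P(U\le z)\,\mathcal P(B)\le Kz^2\big(4+\mu(D)/r\big).$$
The range of $W$ lies in $[u,2]$, which is covered by $\lceil\log_2(2/u)\rceil\lesssim\lambda$ intervals $[z/2,z]$ with $z\ge u$. When $W\in[z/2,z]$, we have $q(W)\le20L/z^2$. Therefore
$$\mathbb E\big[\mathbb 1[Z\in D]\,q(W)\big]\lesssim K\lambda^2\big(1+\mu(D)/r\big). \tag{7}$$

The set $D_i$ is a union of cells and is independent of block $i$. Lemma 10, with $\xi_j$ indicating that block $j$ is clear, gives $\mathbb E\,\pi(D_i)\le\mathfrak s/i$. By (5), it follows that $\mathbb E\,\mu(D_i)/r\le1+2d/(\varepsilon i)$. (This is trivial if $\mathfrak s=\infty$.) Summing (7),
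$$\mathbb E N\lesssim K\lambda^2\sum_{i=1}^m\Big(1+\frac d{\varepsilon i}\Big)\lesssim\frac{Kd}{\varepsilon}\lambda^3 .$$
Choose $c'$ so that $n_0\ge4\,\mathbb EN$. By Markov's inequality, $N\le n_0$ with probability at least $3/4$.

*Step 4: Conclusion.* Each epoch satisfies both (6) and $N\le n_0$ with probability at least $1/2$, independently of the other epochs. So some epoch satisfies both, except with probability at most $2^{-k}\le\delta/3$. If $G$ also holds, then (4) shows that $\hat h$ has excess error rate at most $\varepsilon$. The three failure probabilities sum to at most $\delta$. ∎

### B.2 The General Lower Bound

**Proof of Theorem 7.** Fix an algorithm that meets Definition 1 for $\mathrm{TL}(p,b)$ with $n$ requests.

Given distinct points $x_0,\ldots,x_k$ and $h\in\mathbb C$, define $P_h\in\mathrm{TL}(p,b)$ as follows. The point $x_0$ has mass $1-p$ and label $h(x_0)$. Each other $x_i$ has mass $p/k$, and its label equals $h(x_i)$ with probability $(1+b)/2$. By (1), each $i\ge1$ with $\hat h(x_i)\ne h(x_i)$ adds $pb/k$ to the excess error rate.

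Let $\mathbb P_h$ be the law, under $P_h$, of the whole record: the unlabeled data, the requests, the answers, and the output. Let $N_i$ count the requests made at copies of $x_i$.

*The two-point comparison.* Suppose $h^i\in\mathbb C$ differs from $h$ at $x_i$ and at no other $x_j$, where $i\ge1$. Put
$$e_i(h)=\mathbb P_h\big(\hat h(x_i)\ne h(x_i)\big)+\mathbb P_{h^i}\big(\hat h(x_i)\ne h^i(x_i)\big).$$
The two events here are complementary. The laws $\mathbb P_h$ and $\mathbb P_{h^i}$ coincide on $\{N_i=0\}$, so
$$e_i(h)\ge\mathbb P_h(N_i=0)\ge1-\mathbb E_hN_i .$$
If $b<1$, each new label at $x_i$ contributes $b\ln\frac{1+b}{1-b}\le\frac{2b^2}{1-b}$ to $\mathrm{KL}(\mathbb P_h\|\mathbb P_{h^i})$, and no other part of the record contributes. The chain rule and Lemma 9 give
$$e_i(h)\ge\tfrac12\exp\Big(-\frac{2b^2}{1-b}\,\mathbb E_hN_i\Big).$$

Now suppose that the average of $e_i(h)$, over $i\in\{1,\ldots,k\}$ and over $h$ in some finite set, is at most $\theta\le1/6$. The corresponding average of $\mathbb E_hN_i$ is at most $n/k$. Averaging the two bounds, with Jensen's inequality for the second, gives
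$$n\ge\frac{5k}6\qquad\text{and}\qquad n\ge\frac{k(1-b)}{2b^2}\ln\frac1{2\theta},$$
where the latter is trivial if $b=1$. Since $b^2+(1-b)\ge3/4$, these combine to give
$$n\gtrsim\frac k{b^2}\Big(1+(1-b)\,\mathrm{Log}\frac1\theta\Big). \tag{8}$$

*A star set.* Take $k=\min\{\mathfrak s-1,\lfloor pb/(2\varepsilon)\rfloor\}\ge\frac14\min\{\mathfrak s,pb/\varepsilon\}$. Let $\{x_0,\ldots,x_k\}$ be a star set centered at $h$. A single mistake costs $pb/k>\varepsilon$, so $e_i(h)\le2\delta$ for all $i$. Then (8) with $\theta=2\delta$ gives the second term of the theorem. If $d=1$, this dominates the first term.

*A shattered set.* If $d\ge2$, take $k=d-1$ and a shattered set $\{x_0,\ldots,x_k\}$. Let $h$ range over $2^k$ classifiers that label $x_0$ positive and realize all labelings of $x_1,\ldots,x_k$. Choose each $h^i$ in this same family, so that $h\mapsto h^i$ permutes it.

An output with excess error rate at most $\varepsilon\le pb/24$ errs on at most $k/24$ of the points $x_1,\ldots,x_k$. So under each $P_h$, the expected fraction of mistakes is at most $1/24+\delta\le1/12$. The average of $e_i(h)$ is therefore at most $1/6$, and (8) gives $n\gtrsim d/b^2$. ∎

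### B.3 The Three Noise Models

For each upper bound we verify (3), abbreviating $\mu(A)$ to $\mu$. Every value of $K$ used below is at least $\varepsilon$, because $r\ge\varepsilon$.

**Proof of Theorem 3.** Put $b=1-2\beta$. Since $\mathcal P(A)\le\min\{1,\mu/b\}$, we have $\mathcal P(A)^2\le\min\{\mu/b,\mu^2/b^2\}$. So (3) holds with $K=\min\{b,r\}/b^2$, and Theorem 6 gives the upper bound. The lower bound follows from Theorem 7, since $\mathrm{TL}(1,b)\subseteq\mathrm{BN}(\beta)$. ∎

**Proof of Theorem 4.** *Upper bounds.* We first recall the standard consequence of Tsybakov's condition,
$$\mathcal P(A)\le a\,\mu^\alpha. \tag{9}$$
To check it when $\mathcal P(A)>0$, choose $z$ with $a(\alpha z)^\alpha=\mathcal P(A)^{1-\alpha}$. Then (2) gives $\mathcal P(\gamma\le z)\le(1-\alpha)\mathcal P(A)$. Hence $\mu\ge\alpha z\,\mathcal P(A)$, which is (9).

If $\alpha\le1/2$, then (9) gives $\mathcal P(A)^2\le a^2\varepsilon^{2\alpha-1}\max\{\varepsilon,\mu\}$. So (3) holds with $K=a^2\varepsilon^{2\alpha-1}$.

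If $\alpha>1/2$, then (9) gives $\mathcal P(A)^2\le\mathcal P(A)^{1/\alpha}\le a^{1/\alpha}\mu$. When $r<\infty$, it also gives
$$\mathcal P(A)^2\le a^2r^{2\alpha-1}\,\mu\,(\mu/r)^{2\alpha-1}\le a^2r^{2\alpha-1}\max\{\mu,\mu^2/r\}.$$
So (3) holds with
$$K=\min\{a^2r^{2\alpha-1},a^{1/\alpha}\}=a^2\varepsilon^{2\alpha-1}\min\Big\{\frac{\mathfrak s}d,\frac1{a^{1/\alpha}\varepsilon}\Big\}^{2\alpha-1}.$$
In both cases, Theorem 6 gives the stated bound.

*Lower bounds.* Let $1\le v\le\min\{\mathfrak s,1/(a^{1/\alpha}\varepsilon)\}$, and put
$$w=\varepsilon\max\{24,v\}\le a^{-1/\alpha},\qquad p=\frac{aw^\alpha}2,\qquad b=\frac{2w^{1-\alpha}}a .$$
Then $p,b\le1/2$, $\ pb=w\ge24\varepsilon$, and $p^{1-\alpha}=(a/2)b^\alpha$. Under $\mathrm{TL}(p,b)$, the probability $\mathcal P(\gamma\le z)$ equals $0$ for $z<b$, equals $p$ for $b\le z<1$, and equals $1$ for $z\ge1$. Since $c_\alpha a\ge a/2\ge1$, condition (2) holds in all three ranges. Thus $\mathrm{TL}(p,b)\subseteq\mathrm{TN}(a,\alpha)$.

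As $\varepsilon v\le w\le24\varepsilon v$, Theorem 7 yields
$$\Lambda_{\mathrm{TN}(a,\alpha)}(\varepsilon,\delta)\gtrsim a^2(\varepsilon v)^{2\alpha-2}\Big(d+v\,\mathrm{Log}\frac1\delta\Big).$$
The smallest and largest permitted values of $v$ give all of the stated lower bounds. ∎

**Proof of Theorem 5.** By (1), $\mathcal P(A)\le2\nu+\mu$, so $\mathcal P(A)^2\le8\nu^2+2\mu^2$. Since $\mu\le1$, condition (3) holds with $K=8\nu^2/\varepsilon+2\min\{1,r\}$. Theorem 6 gives the upper bound.

For the lower bound, take $p=2\nu+24\varepsilon<1$ and $b=24\varepsilon/p$. The Bayes error rate under $\mathrm{TL}(p,b)$ is $p(1-b)/2=\nu$, and
$$\frac1{b^2}\ge\frac{1-b}{b^2}=\frac{2\nu p}{(24\varepsilon)^2}\ge\frac{\nu^2}{144\,\varepsilon^2}.$$
So Theorem 7 gives the first term. Applied to $\mathrm{TL}(1,1)\subseteq\mathrm{BE}(\nu)$, it gives the second. ∎
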